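# A SHORT PROOF OF THE ASYMPTOTIC LAW OF THE LIKELIHOOD RATIO FOR AUTOREGRESSIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olteanu and Rynkiewicz (2012) obtained the limit law of the likelihood ratio test statistic (LRTS) for a mixture of autoregressive models fitted with too many regimes. We give a short, self-contained proof. First, an exact Taylor identity and one compactness argument place all the normalized scores in a Lipschitz parametric family and identify their limits. Second, concavity of the logarithm reduces the LRTS to a quadratic criterion. The proof uses no bracketing entropy, no mixing condition and no preliminary consistency result. We make explicit two conditions that the original proof uses but its statement omits, and show by examples that they cannot be dropped.

## 1. Introduction

Regime-switching autoregressions are a standard tool for economic and financial series (Hamilton, 1989; Wong and Li, 2000). Their likelihood theory is regular if the number of regimes is known (Douc, Moulines and Rydén, 2004). If superfluous regimes are fitted, the parameters cease to be identifiable and the $\chi^2$ approximation fails.

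For mixtures of independent observations, the limit of the LRTS was described through normalized scores by Dacunha-Castelle and Gassiat (1999), Gassiat (2002), Liu and Shao (2003) and Azaïs, Gassiat and Mercadier (2009). Olteanu and Rynkiewicz (2012, OR hereafter) extended this description to autoregressive mixtures in their main result, Theorem 2. Their proof starts from consistency, separates identifiable from non-identifiable parameters and counts brackets for two classes of scores. It then applies the invariance principle of Doukhan, Massart and Rio (1995) and a likelihood inequality of Gassiat (2002).

The delicate point in such arguments is to control a Taylor remainder after division by a vanishing norm. Gassiat and van Handel (2014) drew attention to it and resolved it for location mixtures, uniformly in the number of components. Zhang and Volgushev (2025) simplified the likelihood expansion for star-shaped models, but finite mixtures are not of this type. The closest recent work is Le, Pham, Rinaldo and Ho (2026), who determine the tangent cone of a finite mixture and the law of the maximum likelihood estimator for independent data. They assume three derivatives on the whole parameter set, with an $L^{2+\eta}$ envelope. Their argument passes through consistency, a Donsker lemma, a truncated likelihood inequality and Hausdorff convergence of the local models.

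The present proof rests on one observation. If the Taylor remainder is kept in integral form, the scores are given by the same formula as their limits, and this formula is Lipschitz in finitely many bounded variables. There is then no remainder in the scores to estimate and no bracket to construct. Beyond basic weak convergence, we use only the ergodic theorem, the martingale central limit theorem and Dudley's inequality on a Euclidean compact set.

Several ingredients are borrowed. Chen and Chen (2001) kept exact remainders, as divided differences, when testing homogeneity. Our quantity $N$ is the pseudodistance of Gassiat and van Handel (2014), and bounding such a quantity by compactness goes back to Chen (1995). Sorting the components by their limits, and the resulting cone in a rank formulation, appear in Le et al. (2026). Localization by concavity is classical (Hjort and Pollard, 1993). The functional limit theorem that we prove is a martingale form of Jain and Marcus (1975); see also Bae and Levental (1995). It relies on an exponential bound of the kind found in Bercu and Touati (2008) and Delyon (2009).

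Section 2 states the results and compares the assumptions with those of OR. Section 3 gives the two examples. The proofs are in the Appendix.

## 2. The LRTS for mixtures of autoregressions

2.1. **The observations.** Let $(Y_k)_{k\in\mathbb Z}$ be strictly stationary and ergodic. This is weaker than the geometric $\beta$-mixing assumed by OR. The process is autoregressive: given $\mathcal F_{k-1}=\sigma(Y_j,\ j<k)$, the variable $Y_k$ has density $g^0(\cdot\mid Y_{k-1})$ with respect to a measure $\nu$.

We observe $Y_0,\dots,Y_n$. Let $\mu$ be the law of $Z_k=(Y_{k-1},Y_k)$ and $\|\cdot\|$ the norm of $L^2(\mu)$. We write $x_+=\max(x,0)$ and

$$\mathbb G_nf=\frac1{\sqrt n}\sum_{k=1}^nf(Z_k).$$

2.2. **The model.** Let $g_\theta$, $\theta\in\Theta$, be conditional densities, with $\Theta\subset\mathbb R^d$ compact. The true density is $g^0=\sum_{i=1}^{p_0}\pi_i^0g_{\theta_i^0}$, where the $\pi_i^0$ are positive and the $\theta_i^0$ are distinct. For a fixed $p>p_0$, the fitted model is

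$$\mathcal G=\Big\{g=\sum_{j=1}^p\pi_jg_{\theta_j}:\ \pi_j\ge0,\ \sum_{j=1}^p\pi_j=1,\ \theta_j\in\Theta\Big\}.$$

We work with the density ratios $l_\theta=g_\theta/g^0$ and $u_g=g/g^0-1$, it being understood that $g_\theta$ vanishes where $g^0$ does. Thus

$$E[u_g(Z_k)\mid\mathcal F_{k-1}]=0.\tag{1}$$

The LRTS is

$$2\lambda_n=2\sup_{g\in\mathcal G}\sum_{k=1}^n\ln\big(1+u_g(Z_k)\big).$$

The score of $g\ne g^0$ is $s_g=u_g/\|u_g\|$. Let $K$ be the closure in $L^2(\mu)$ of the set of scores. The set of limit scores $\mathcal D\subset K$ consists of the limits of sequences $s_{g_n}$ with $\|u_{g_n}\|\to0$.

2.3. **Approximation of the LRTS.** The following property takes the place of the entropy condition (B) of OR. It will be deduced from the assumptions of Section 2.4.

**(P)** We have $0<\|u_g\|<\infty$ for $g\neq g^0$. Moreover, the scores belong to a family $(f_\tau)_{\tau\in T}$, indexed by a compact subset of a Euclidean space, such that for some $H\in L^2(\mu)$

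$$|f_\tau|\le H,\qquad|f_\tau-f_{\tau'}|\le H\,|\tau-\tau'|.$$

Under (P), the set $K$ is compact. For $w\in C(K)$, put

$$\Phi_n(w)=\sup_{g\in\mathcal G}\big\{2t_g\,w(s_g)-t_g^2\big\},\qquad t_g=\sqrt n\,\|u_g\|,$$

where the term $g=g^0$ equals $0$.

***Theorem 1***:
*Under (P), $\mathbb G_n$ converges in law in $C(K)$ to a centered Gaussian process $W$ with $E(W_SW_{S'})=\int SS'\,d\mu$, and*

$$2\lambda_n=\Phi_n(\mathbb G_n)+o_P(1).$$

2.4. **Asymptotic law of the LRTS.** We keep the labels of OR for the assumptions.

**H-1:** Each $\theta_i^0$ is interior to $\Theta$.

**H-3:** There are $h\in L^2(\mu)$ and closed balls $B_i\subset\Theta$, centered at the $\theta_i^0$, on which $\theta\mapsto l_\theta$ has derivatives of orders one to three bounded by $h$.

Let $l_i'$ and $l_i''$ be the gradient and the Hessian of $l_\theta$ at $\theta_i^0$.

**H-4:** For distinct $\theta_1,\dots,\theta_p$, the functions $l_{\theta_j}$, the entries of the $l_i'$ and the entries on or above the diagonal of the $l_i''$ are linearly independent in $L^2(\mu)$.

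The proof in Section 4.2 of OR uses two further facts, which we list separately.

**(L)** $|l_\theta-l_{\theta'}|\le h\,|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

**(I)** If $g\in\mathcal G$ and $\|u_g\|=0$, then $\sum_j\pi_j\delta_{\theta_j}=\sum_i\pi_i^0\delta_{\theta_i^0}$.

OR use (L) when they apply the first-derivative bound of H-3 to all components, in order to count brackets for $\mathcal S\setminus\mathcal S_0$. They use (I) to set up their reparameterization; it is automatic if H-4 is read for any number of distinct points. Section 3 shows that neither condition can be omitted, and the remark ending the Appendix weakens (L). The Glivenko–Cantelli requirement in their H-1 will not be needed. Their H-2, the square integrability of $u_g$, follows from

$$0\le l_\theta\le1/\pi_1^0+h\operatorname{diam}\Theta.\tag{2}$$

Let $\mathcal C$ be the cone of functions

$$f=\sum_{i=1}^{p_0}\Big(a_il_{\theta_i^0}+b_i^Tl_i'+\sum_{j\in J_i}\gamma_j^Tl_i''\gamma_j\Big)+\sum_{j\in J_0}c_jl_{\theta_j},\tag{3}$$

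with $a_i\in\mathbb R$ and $b_i,\gamma_j\in\mathbb R^d$, where

- $(J_0,\dots,J_{p_0})$ is a partition of $\{1,\dots,p\}$ in which only $J_0$ may be empty;
- $\theta_j\in\Theta\setminus\{\theta_1^0,\dots,\theta_{p_0}^0\}$ and $c_j\ge0$ for $j\in J_0$, and $\sum_ia_i+\sum_jc_j=0$;
- for each $i\ge1$, some probability vector $(q_j)_{j\in J_i}$ satisfies $\sum_{j\in J_i}\sqrt{q_j}\,\gamma_j=0$.

The index set is $\mathbb F=\{f/\|f\|:\ f\in\mathcal C,\ f\ne0\}$.

***Theorem 2***:
*Under H-1, H-3, H-4, (L) and (I), property (P) holds, $\mathcal D=\mathbb F$, and*

$$2\lambda_n=\sup_{S\in\mathbb F}(\mathbb G_nS)_+^2+o_P(1)\ \xrightarrow{\ \text{law}\ }\ \sup_{S\in\mathbb F}(W_S)_+^2<\infty,$$

*where $W$ is a centered Gaussian process with continuous sample paths and covariance $\int SS'\,d\mu$.*

This is Theorem 2 of OR, together with the expansion of their Theorem 1 for this model. The choice $J_i=\{t_{i-1}+1,\dots,t_i\}$ gives their set $\mathbb F_t$, and $\gamma=0$ gives their case $\delta=0$. Their printed formula has $q_j\le0$ for $q_j\ge0$, numbers the extra components from $p_0+1$ instead of $t_{p_0}+1$, and leaves out the constraints on $a$ and $c$. These corrections are forced, since their Appendix defines $\mathbb F$ to be the set of limit scores.

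## 3. Two examples on the role of (L) and (I)

Take $p_0=1$ and $p=2$, and let the $Y_k$ be independent and uniform on $[0,1]$. Put $e_m(y)=\sqrt2\cos(2\pi my)$, $\theta_1^0=0$ and

$$g_\theta=1+\theta e_1+\theta^2e_2+\theta^3e_3,\qquad|\theta|\le1/4.$$

We enlarge this family in two ways. In both, the densities lie between $1/2$ and $3/2$ and depend continuously on $\theta$ in the uniform norm. Hence H-1, H-2 and H-3 of OR hold, including the Glivenko–Cantelli property. So does H-4: modulo $e_1$ and $e_2$, the $l_\theta$ are pairwise distinct and have mean one, so any two of them are linearly independent.

3.1. **Divergence without (L).** Add the densities

$$g_1=1+\tfrac18e_4,\qquad g_{1+1/m}=1+\tfrac18(e_4+\alpha_me_m),\qquad\alpha_m=(\ln m)^{-1/4},\quad m\ge5.$$

The coefficients of $e_2$ and $e_4$ in $g_\theta$ are nonnegative and vanish together only at $\theta=0$, so (I) holds.

Let $S_m=(e_4+\alpha_me_m)/\sqrt{1+\alpha_m^2}$. For large $n$, the density $1+S_m/\sqrt n$ is in $\mathcal G$. Thus, for each fixed $M$,

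$$\lambda_n\ge\max_{5\le m\le M}\mathbb G_nS_m-\frac12+o_P(1)\ \xrightarrow{\ \text{law}\ }\ \max_{5\le m\le M}\frac{\xi_4+\alpha_m\xi_m}{\sqrt{1+\alpha_m^2}}-\frac12,$$

with independent standard Gaussian $\xi_m$. The right side tends to infinity with $M$, because $\limsup\xi_m/\sqrt{2\ln m}=1$ almost surely. The LRTS therefore diverges in probability, although all the printed assumptions of OR hold.

3.2. **Additional limit scores without (I).** Add instead $g_{1+x}=1+(e_4+xe_5)/8$ for $0\le x\le1$, and $g_3=1-e_4/8$. Now (L) holds. Since $(g_{1+x}+g_3)/2=1+xe_5/16$, we have $e_5\in\mathcal D$. But $e_5\notin\mathbb F$, because a function (3) that involves $e_5$ also involves $e_4$.

## Appendix

A.1. **Proof of Theorem 1.** Every $S\in K$ has norm one and satisfies (1), since both properties pass to $L^2$ limits.

Replace $T$ by its closed subset $\{\tau:f_\tau\in K\}$. Then $\tau\mapsto f_\tau$ is a continuous surjection from $T$ onto $K$, hence a quotient map. The pairs $(\tau,\tau')$ with $\|f_\tau-f_{\tau'}\|=0$ have a countable dense subset, so outside a single null set $f_\tau(z)=f_{\tau'}(z)$ for all of them. Thus $\mathbb G_n$ is a random element of $C(K)$, which we regard as a closed subspace of $C(T)$.

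**Convergence of $\mathbb G_n$.** We use two classical results.

- Sums of $n$ stationary ergodic martingale differences of variance $\sigma^2<\infty$, divided by $\sqrt n$, converge in law to $\mathcal N(0,\sigma^2)$ (Billingsley, 1961).
- If a continuous process on $T$ satisfies $\mathbb P(|X_\tau-X_{\tau'}|>x|\tau-\tau'|)\le2e^{-x^2/2}$ for all $\tau,\tau'$ and $x>0$, then
$$E\sup_{|\tau-\tau'|\le\delta}|X_\tau-X_{\tau'}|\le C\int_0^\delta\sqrt{\ln D(\varepsilon)}\,d\varepsilon.$$
Here $C$ is universal and $D(\varepsilon)$ is the packing number of $T$ (Dudley's inequality; van der Vaart and Wellner, 1996, Corollary 2.2.8). As $D(\varepsilon)$ is at most polynomial in $1/\varepsilon$, the bound tends to $0$ with $\delta$.

The first result, applied to linear combinations, gives the finite-dimensional limits. For tightness, note that

$$e^{x-x^2/2}\le1+x+x^2/2\qquad(x\in\mathbb R).$$

Indeed, $\ln(1+x+x^2/2)-x+x^2/2$ vanishes at $0$, and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Consequently, a square-integrable $X$ with $E[X\mid\mathcal F]=0$ satisfies

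$$E\big[e^{X-X^2/2}\mid\mathcal F\big]\le\exp\big(\tfrac12E[X^2\mid\mathcal F]\big).$$

Let $\Delta=(f_\tau-f_{\tau'})/|\tau-\tau'|$, so that $|\Delta|\le H$, and let $r\in\mathbb R$. Successive conditioning with $X=r\Delta(Z_k)/\sqrt n$ gives

$$E\exp\big(r\,\mathbb G_n\Delta-\tfrac12r^2V_n\big)\le1,\qquad V_n=\frac1n\sum_{k=1}^n\big(H^2(Z_k)+E[H^2(Z_k)\mid\mathcal F_{k-1}]\big).$$

For $v>0$, Markov's inequality with $r=\pm x/\sqrt v$ yields

$$\mathbb P\big(|\mathbb G_n\Delta|>x\sqrt v,\ V_n\le v\big)\le2e^{-x^2/2}.$$

So Dudley's inequality applies to $X_\tau=v^{-1/2}\mathbf 1_{\{V_n\le v\}}\mathbb G_nf_\tau$, with a bound independent of $n$. Since $\mathbb P(V_n>v)\le2\|H\|^2/v$ and $v$ is arbitrary, $\mathbb G_n$ is asymptotically equicontinuous. Hence it converges in law to $W$ in $C(K)$.

**Expansion of the likelihood.** By the ergodic theorem, $n^{-1}\sum_kH^2(Z_k)$ converges almost surely. It follows that $\max_{k\le n}H(Z_k)=o(\sqrt n)$, and that the functions $\tau\mapsto n^{-1}\sum_kf_\tau^2(Z_k)$ are equi-Lipschitz. These functions tend to $1$ on a countable dense set, so

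$$\sup_{S\in K}\Big|\frac1n\sum_{k=1}^nS^2(Z_k)-1\Big|\to0\quad\text{a.s.}\tag{4}$$

For $t\geq0$, put $L_n(t,S)=2\sum_k\ln(1+tS(Z_k)/\sqrt n)$, with $\ln x=-\infty$ for $x\le0$. Then $2\lambda_n=\sup_gL_n(t_g,s_g)$. We have $|\ln(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, and

$$n^{-3/2}\sum_kH^3(Z_k)\le\frac{\max_{k\le n}H(Z_k)}{\sqrt n}\cdot\frac1n\sum_kH^2(Z_k)\to0.$$

With (4), this gives for every $M>0$

$$\rho_n:=\sup_{0\le t\le M,\ S\in K}\big|L_n(t,S)-(2t\,\mathbb G_nS-t^2)\big|\to0\quad\text{a.s.}$$

Consider the event where $\sup_K|\mathbb G_n|\le M/4$ and $\rho_n<M^2/2$. On it, $L_n(M,S)<0$ for every $S$. Since $L_n(\cdot,S)$ is concave and vanishes at $0$, it is negative for all $t\ge M$. So is $2t\,\mathbb G_nS-t^2$.

The suprema defining $2\lambda_n$ and $\Phi_n(\mathbb G_n)$ are nonnegative, so both can be restricted to $t_g\le M$. They therefore differ by at most $\rho_n$ on this event. Its probability is arbitrarily close to one when $M$, and then $n$, are large. ■

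A.2. **Proof of Theorem 2.** Apart from its last lines, this proof is deterministic. A mixture is always considered together with its parameters $(\pi_j,\theta_j)_{j\le p}$.

**An exact formula.** For $\theta\in B_i$, Taylor's formula reads

$$l_\theta=l_{\theta_i^0}+(\theta-\theta_i^0)^Tl_i'+\tfrac12(\theta-\theta_i^0)^TR_i(\theta)(\theta-\theta_i^0),$$

where

$$R_i(\theta)=2\int_0^1(1-s)\,\nabla^2l_{\theta_i^0+s(\theta-\theta_i^0)}\,ds.$$

We have $R_i(\theta_i^0)=l_i''$. By H-3, $R_i$ is bounded and Lipschitz on $B_i$, with constants that are fixed multiples of $h$.

Let $J=(J_0,\dots,J_{p_0})$ be a partition of $\{1,\dots,p\}$, with empty blocks allowed. Call it *admissible* for $\boldsymbol\theta=(\theta_1,\dots,\theta_p)\in\Theta^p$ if $\theta_j\in B_i$ whenever $j\in J_i$ and $i\ge1$. Nothing is required of the indices in $J_0$. For such $\boldsymbol\theta$ and arbitrary coefficients $x=(a,b,c,\gamma)$, define

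$$F_J(x,\boldsymbol\theta)=\sum_{i=1}^{p_0}\Big(a_il_{\theta_i^0}+b_i^Tl_i'+\sum_{j\in J_i}\gamma_j^TR_i(\theta_j)\gamma_j\Big)+\sum_{j\in J_0}c_jl_{\theta_j},$$

$$N(x)=\sum_{i=1}^{p_0}(|a_i|+|b_i|)+\sum_{j\in J_0}|c_j|+\sum_{j\notin J_0}|\gamma_j|^2.$$

The map $F_J$ is continuous into $L^2(\mu)$. For $r>0$, the dilation $r\cdot x=(ra,rb,rc,\sqrt r\,\gamma)$ multiplies both $F_J$ and $N$ by $r$.

If $J$ is admissible for the parameters of $g$, Taylor's formula and $\sum_i\pi_i^0l_{\theta_i^0}=1$ give

$$u_g=F_J\big(x_J(g),\boldsymbol\theta\big),\tag{5}$$

where $x_J(g)$ has coordinates

$$a_i=\sum_{j\in J_i}\pi_j-\pi_i^0,\qquad b_i=\sum_{j\in J_i}\pi_j(\theta_j-\theta_i^0),$$

$$c_j=\pi_j\quad(j\in J_0),\qquad\gamma_j=\sqrt{\pi_j/2}\,(\theta_j-\theta_i^0)\quad(j\in J_i,\ i\geq1).$$

These coordinates satisfy

$$c_j\ge0,\qquad\sum_ia_i+\sum_jc_j=0,\qquad\sum_{j\in J_i}\sqrt{2\pi_j}\,\gamma_j=b_i.\tag{6}$$

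The next lemma serves both to bound the coefficients of the scores and to identify their limits.

***Lemma 1***

*Suppose that $0<\|u_{g_n}\|\to0$. Along a subsequence, one partition $J$ is admissible for all the $g_n$, and $u_{g_n}/N(x_J(g_n))$ converges in $L^2(\mu)$ to a nonzero element of $\mathcal C$.*

***Proof***

Extract a subsequence along which the parameters converge, say to $(\bar\pi_j,\bar\theta_j)$. The limiting mixture $\bar g$ has $\|u_{\bar g}\|=0$. Put $J_i=\{j:\bar\theta_j=\theta_i^0\}$ for $i\geq1$, and let $J_0$ contain the other indices. By (I),

$$\sum_{j\in J_i}\bar\pi_j=\pi_i^0\quad(i\ge1),\qquad\bar\pi_j=0\quad(j\in J_0).$$

In particular, $J_1,\dots,J_{p_0}$ are nonempty. The partition $J$ is admissible for large $n$, and $N_n=N(x_J(g_n))$ tends to $0$. Also $N_n>0$, by (5).

The vectors $N_n^{-1}\cdot x_J(g_n)$ lie in the compact set $\{N=1\}$. Along a further subsequence they converge to some $\bar x=(\bar a,\bar b,\bar c,\bar\gamma)$ in this set. By (5),

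$$u_{g_n}/N_n\to f:=F_J(\bar x,\bar{\boldsymbol\theta}),$$

and $f$ has the form (3).

The first two relations in (6) pass to $\bar x$. Divide the third by $\sqrt{N_n}$. Since $|b_i|\le N_n$, the limit is $\sum_{j\in J_i}\sqrt{2\bar\pi_j}\,\bar\gamma_j=0$. Hence $f\in\mathcal C$, with $q_j=\bar\pi_j/\pi_i^0$.

Suppose that $f=0$. Its expression involves at most $p_0+|J_0|\le p$ distinct parameter values, so H-4 applies. It gives $\bar a=0$, $\bar b=0$ and $\sum_{j\in J_i}\bar\gamma_j\bar\gamma_j^T=0$ for each $i\geq1$. It also shows that the $\bar c_j$ attached to any one value of $\bar\theta_j$ sum to zero. By positivity, $\bar\gamma=0$ and $\bar c=0$. This contradicts $N(\bar x)=1$. ■

**Verification of (P).** By (I) and (2), $0<\|u_g\|<\infty$ for $g\neq g^0$. Let $N^*(g)$ be the minimum of $N(x_J(g))$ over the admissible partitions. Putting every index in $J_0$ shows that $N^*(g)\le2$. We claim that, for some constant $A$,

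$$N^*(g)\le A\,\|u_g\|\qquad(g\ne g^0).\tag{7}$$

Otherwise $N^*(g_n)/\|u_{g_n}\|\to\infty$ for some sequence, which forces $\|u_{g_n}\|\to0$. Lemma 1 then gives $N(x_J(g_n))/\|u_{g_n}\|\to1/\|f\|<\infty$ along a subsequence, a contradiction.

By (5), (7) and dilation, every score equals $F_J(x,\boldsymbol\theta)$ for some $J$ and some point of the compact set

$$T_J=\{(x,\boldsymbol\theta):\ N(x)\le A,\ J\text{ is admissible for }\boldsymbol\theta\}.$$

Each term of $F_J$ is a polynomial in $x$ times an entry of $l_{\theta_i^0}$, $l_i'$, $R_i(\theta_j)$ or $l_{\theta_j}$. By H-3, (L) and (2), $F_J$ is therefore bounded and Lipschitz on $T_J$, with constants that are fixed multiples of $1+h$. Let $T$ be a union of disjoint isometric copies of the finitely many $T_J$ in one Euclidean space. The copies are at positive distance from each other, so (P) holds with $H$ a multiple of $1+h$.

**The limit scores.** Lemma 1 gives $\mathcal D\subset\mathbb F$. The next lemma gives the reverse inclusion.

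***Lemma 2***

*For every $f\in\mathcal C$, there are $g_\varepsilon\in\mathcal G$, defined for all small $\varepsilon>0$, such that $u_{g_\varepsilon}/\varepsilon\to f$ in $L^2(\mu)$ as $\varepsilon\to0$.*

***Proof***

Write $f$ as in (3). We may assume that $\sum_{j\in J_i}\gamma_j=0$ for each $i\geq1$. Indeed, let $\Gamma$ be the matrix with columns $\gamma_j$, $j\in J_i$. Choose an orthogonal matrix $O$ sending the unit vector $|J_i|^{-1/2}(1,\dots,1)^T$ to $(\sqrt{q_j})_{j\in J_i}$. The columns of $\Gamma O$ sum to zero, and replacing $\Gamma$ by $\Gamma O$ leaves $\sum_j\gamma_j^Tl_i''\gamma_j=\operatorname{tr}(l_i''\Gamma\Gamma^T)$ unchanged.

For $j\in J_0$, give the point $\theta_j$ the weight $\varepsilon c_j$. For $j\in J_i$ with $i\geq1$, take

$$\pi_j=\frac{\pi_i^0+\varepsilon a_i}{|J_i|},\qquad\theta_j=\theta_i^0+\frac{\varepsilon b_i}{\pi_i^0+\varepsilon a_i}+\sqrt{\frac{2\varepsilon}{\pi_j}}\,\gamma_j.$$

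The weights sum to one. For small $\varepsilon$ they are nonnegative and $\theta_j\in B_i$, so this defines $g_\varepsilon\in\mathcal G$. Its coefficients are

$$x_J(g_\varepsilon)=\big(\varepsilon a,\ \varepsilon b,\ \varepsilon c,\ \sqrt\varepsilon\,\gamma+O(\varepsilon)\big).$$

Thus $\varepsilon^{-1}\cdot x_J(g_\varepsilon)\to(a,b,c,\gamma)$, and $\theta_j\to\theta_i^0$ for $j\in J_i$. The result follows from (5) and the continuity of $F_J$. ■

**Passage to the limit.** Define the continuous functional $\Phi(w)=\sup_{S\in\mathbb F}w(S)_+^2$ on $C(K)$. We show that

$$\Phi_n(w_n)\to\Phi(w)\quad\text{whenever }w_n\to w\text{ in }C(K).\tag{8}$$

Let $S\in\mathbb F$ satisfy $w(S)>0$, and apply Lemma 2 with $f=S$ and $\varepsilon=w(S)/\sqrt n$. Then $t_{g_\varepsilon}\to w(S)$ and $s_{g_\varepsilon}\to S$, so $\liminf\Phi_n(w_n)\ge w(S)^2$. Since $\Phi_n\ge0$, we obtain $\liminf\Phi_n(w_n)\ge\Phi(w)$.

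Conversely, suppose that $\ell=\limsup\Phi_n(w_n)>0$. Along a subsequence, choose $g_n$ with

$$0<2t_{g_n}w_n(s_{g_n})-t_{g_n}^2\to\ell.$$

Then $t_{g_n}\le2\sup_K|w_n|$, so $\|u_{g_n}\|\to0$. By Lemma 1, $s_{g_n}\to S\in\mathbb F$ along a further subsequence. As $2ty-t^2\le y_+^2$ for $t\ge0$, we get $\ell\le w(S)_+^2\le\Phi(w)$. This proves (8).

By (8), $\Phi_n\to\Phi$ uniformly on compact subsets of $C(K)$. The sequence $\mathbb G_n$ is tight, so Theorem 1 gives $2\lambda_n=\Phi(\mathbb G_n)+o_P(1)$. By the continuous mapping theorem, $\Phi(\mathbb G_n)$ converges in law to $\Phi(W)$, which is finite because $W$ is continuous on the compact set $K$. ■

***Remark.*** In place of (L), it suffices that $\theta\mapsto l_\theta$ be continuous, that $\sup_\theta l_\theta\in L^2(\mu)$, and that the processes $\theta\mapsto\mathbb G_n(l_\theta-1)$ be tight in $C(\Theta)$. Lemmas 1 and 2 and the bound (7) are then unchanged, and $(f_\tau)$ is a continuous family with a square-integrable envelope. Only tightness and (4) used more than this.

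For tightness, $\mathbb G_nf_\tau$ is a combination, with coefficients continuous in $\tau$, of the processes $\mathbb G_n(l_\theta-1)$, $\mathbb G_nl_i'$ and $\mathbb G_nR_i(\theta)$. The first is tight by assumption. The argument of A.1 covers the other two, since by H-3 the $R_i$ are Lipschitz, and $l_i'$ and $R_i(\theta)$ satisfy (1) by dominated convergence. Finally, (4) is the ergodic theorem for integrable random elements of the separable Banach space $C(K)$ (Krengel, 1985, Section 4.2).
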